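# A short proof of linear convergence for the multi-consensus decentralized primal-dual fixed point algorithm under strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-consensus Decentralized Primal-Dual Fixed Point (MD-PDFP) algorithm of Tang, Liu, and Mao minimizes $\frac1n\sum_i f_i(x)+h(Bx)$ over a network. It converges linearly when the $f_i$ are smooth, their average is strongly convex, $B$ has full row rank, and each iteration uses a sufficiently large fixed number of consensus rounds. We give a short, self-contained proof. The network mean of the new iterates is an average of values of one nonexpansive map, and as a result a single scalar quantity contracts at every iteration. We obtain the original rate under a weaker condition on the number of rounds. The same estimates give convergence for convex losses and general $B$, provided that a dual solution exists and the consensus factors are summable.

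**Key words.** Decentralized optimization, multi-consensus, gradient tracking, primal-dual fixed point, Lyapunov function

**MSC codes.** 65K10, 90C25

## 1. Introduction.

Many learning tasks over a network of $n$ agents take the form

$$\min_{x\in\mathbb R^p}\ f(x)+h(Bx),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1.1}$$

The smooth loss $f_i$ is known only to node $i$. The nonzero matrix $B\in\mathbb R^{q\times p}$ and the proper, lower semicontinuous convex function $h$ are known to all nodes. The group, fused, and network Lasso are examples.

On one machine, (1.1) can be solved by the primal-dual fixed point method of Loris and Verhoeven [6] and Chen, Huang, and Zhang [2]. Linear rates for it appear in [2] and [4, Theorem 2]. On a network, gradient tracking [5, 7, 8] lets every node estimate $\nabla f$, and repeated consensus rounds let the nodes reproduce centralized rates [11, 12, 13]. Tang, Liu, and Mao [10] combined these tools in MD-PDFP. Their main result, [10, Theorem 3.4], is linear convergence when $f$ is strongly convex, $B$ has full row rank, and enough rounds are used.

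The closest earlier analyses are those of Ye et al. [12, 13], from which we take the idea of comparing the network mean with a centralized step. In [13], the errors are coupled through a linear system of inequalities whose spectral radius is controlled by the number of rounds. Our proof of [10, Theorem 3.4] needs no such system and no summation over past errors. It rests on three observations.

- The new network mean is exactly the average of one nonexpansive map over the local states. Jensen's inequality then handles the primal variable, the dual variable, and the proximity operator together.
- The gradient tracker can be controlled by comparing two consecutive iterates with the solution.
- The constant $C_0^2$ in the theorem is the initial value of a quantity that contracts at every step, by the Cauchy–Schwarz inequality.

The algorithm, the rate, and the constants $C_0,C_1,C_2,D$ below are due to [10]. Lemma 4.1 is the known centralized computation [2, 4], reproved for completeness. Lyapunov functions that combine an optimality error with a consensus error are also standard. Our contribution is the short argument in Subsections 4.2 and 4.3.

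Section 2 describes the algorithm, Section 3 states the results, and Section 4 proves them.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\sigma_{\max}^2$ and $\sigma_{\min}^2$ be the extreme eigenvalues of $BB^\top$. For a matrix $Z$ with rows $z_1^\top,\dots,z_n^\top$, its mean and its *spread* are

$$\bar z=\frac1n\sum_i z_i,\qquad s(Z)=\frac1{\sqrt n}\|Z-\mathbf 1\bar z^\top\|.$$

The spread is a seminorm, and for every vector $c$,

$$\frac1n\|Z-\mathbf 1c^\top\|^2=\|\bar z-c\|^2+s(Z)^2. \tag{1.2}$$

In particular $s(Z)\le\|Z\|/\sqrt n$. Also, applying an $\ell$-Lipschitz map $\varphi$ to every row multiplies the spread by at most $\ell$: use (1.2) for the new matrix with $c=\varphi(\bar z)$.

## 2. The MD-PDFP Algorithm.

Given step sizes $\gamma,\lambda>0$, put $P=I-\operatorname{prox}_{(\gamma/\lambda)h}$ and $M=I-\lambda BB^\top$. One step of the centralized method is the map $\mathcal T$ defined by

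$$\mathcal T(x,v)=\mathcal S\big(x-\gamma\nabla f(x),\,v\big),\qquad \mathcal S(y,v)=(y-\lambda B^\top u,\ u),\quad u=P(By+Mv).$$

Pairs $w=(x,v)$ are measured in the norm $\|w\|_\lambda^2=\|x\|^2+\lambda\|v\|^2$.

**Definition 2.1.** Let $0<\eta<1$. A procedure $\mathcal A$ is an *$\eta$-average consensus algorithm* if its output $\mathcal A(Z,K)$ after $K$ rounds has the same mean as $Z$ and has spread at most $\eta^K s(Z)$.

Node $i$ holds the $i$-th rows of $X_t,G_t\in\mathbb R^{n\times p}$ and $V_t\in\mathbb R^{n\times q}$. The matrix $\nabla F(X)$ has rows $\nabla f_i(x_i)^\top$, and $P$ acts row by row.

**Algorithm 2.1 (MD-PDFP).** Choose any $X_0,V_0$, and any $G_0$ with the same mean as $\nabla F(X_0)$. For $t=0,1,\dots$, compute

$$
\begin{aligned}
Y_t&=X_t-\gamma G_t,\qquad U_t=P(Y_tB^\top+V_tM),\\
V_{t+1}&=\mathcal A(U_t,K),\\
X_{t+1}&=\mathcal A(Y_t-\lambda V_{t+1}B,\ K),\\
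G_{t+1}&=\mathcal A\big(G_t+\nabla F(X_{t+1})-\nabla F(X_t),\ K\big).
\end{aligned}
$$

**Remark 2.2.** The manuscript of [10] available to us, whose numbering we follow, contains the theorems and a verbal description of the method. It lacks the displayed algorithm, the definition of average consensus, and the proofs, and some symbols are illegible. We have written Definition 2.1 and Algorithm 2.1 from that description, with the consensus steps placed as in [13], and we read matrix norms as Frobenius norms. Our proofs also apply verbatim if $U_t$ replaces $V_{t+1}$ in the update of $X$.

## 3. Convergence Analysis.

We make two standing assumptions.

**Assumption 3.1.** The network is undirected and connected, and $\mathcal A$ is an $\eta$-average consensus algorithm on it.

**Assumption 3.2.** Every $\nabla f_i$ is $L$-Lipschitz with $L>0$, and $f$ is convex. The step sizes satisfy $0<\gamma<2/L$ and $0<\lambda\le1/\sigma_{\max}^2$.

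The individual $f_i$ need not be convex. Following [10], set

$$
\begin{aligned}
C_1&=6+2/\sigma_{\max}+L+4/L,\\
D&=7+6L+2\sigma_{\max}+3\gamma(1+\sigma_{\max})+4\lambda\sigma_{\max}(1+L).
\end{aligned}
$$

We measure the disagreement between the nodes by

$$d_t=\max\{s(V_t),\,s(X_t),\,s(G_t)\}.$$

**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, let $f$ be $\mu$-strongly convex with $\mu>0$, and let $B$ have full row rank. Define*

$$\delta=\sqrt{1-\min\{\gamma\mu(2-\gamma L),\ \lambda\sigma_{\min}^2\}},\qquad C_2=C_1\sqrt{\frac{2(3-\delta^2)}{1-\delta^4}},$$

*and suppose that*

$$K\ge\frac{\log(1/\rho)+\log D}{\log(1/\eta)}\qquad\text{for some}\quad 0<\rho\le\frac{1-\delta^2}{5C_1}. \tag{3.1}$$

*Then $\mathcal T$ has a unique fixed point $(x^*,v^*)$, and $x^*$ is the unique solution of (1.1). With*

$$C_0^2=\|\bar x_0-x^*\|^2+\lambda\|\bar v_0-v^*\|^2+C_2^2d_0^2,$$

*we have for all $t\ge1$*

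$$\|\bar x_t-x^*\|^2+\lambda\|\bar v_t-v^*\|^2\le\Big(\frac{1+\delta^2}2\Big)^tC_0^2, \tag{3.2}$$

$$\max\big\{\|V_t-\mathbf 1\bar v_t^\top\|,\ \|X_t-\mathbf 1\bar x_t^\top\|,\ \|G_t-\mathbf 1\bar g_t^\top\|\big\}\le2\rho\sqrt n\,\Big(\frac{1+\delta^2}2\Big)^{t/2}C_0. \tag{3.3}$$

*In particular, let $\gamma=1/L$, $\lambda=\min\{1/\sigma_{\max}^2,\ \mu/(L\sigma_{\min}^2)\}$, and $\kappa=\max\{L/\mu,\ \sigma_{\max}^2/\sigma_{\min}^2\}$. With the least integer $K$ allowed by (3.1), the accuracy $\|X_T-\mathbf 1x^{*\top}\|^2\le nC_0^2\,\epsilon$ is reached within*

$$T=O\Big(\kappa\log\frac1\epsilon\Big)\ \text{ iterations and }\ Q=O\Big(\frac{\kappa}{1-\eta}\log(\kappa C_1D)\log\frac1\epsilon\Big)\ \text{ communication rounds.}$$

**Remark 3.4.** Theorem 3.3 contains [10, Theorem 3.4]. That result requires $\rho\le(1-\delta^2)/(48(1+C_1)^2)$, which implies our condition on $\rho$. Its version of (3.3) has the constant $2(1+C_1)/C_2+12$ where ours has $2$, and $\rho<1$. For the step sizes above, the ratio $g_1/g_2$ in its communication bound is at least $\kappa(1+C_1)^2D$. We also do not need to assume that (1.1) is solvable.

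**Remark 3.5.** The proof of Theorem 3.3 uses $\eta^K$ only as a bound on the factor by which $\mathcal A$ reduces the spread. If that factor is $c\,\eta^K$, as for FastMix with $c=\sqrt{14}$ [12, Proposition 1], it suffices to replace $D$ by $cD$ in (3.1).

The same one-step estimates cover the convex case.

**Theorem 3.6.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $0\in\nabla f(x)+B^\top\partial h(Bx)$ for some $x$. Use $K_t$ rounds in iteration $t$, where $\sum_t\eta^{K_t}<\infty$. Then at every node, $(x_{i,t},v_{i,t},g_{i,t})$ converges to the same limit $(x^*,v^*,\nabla f(x^*))$, and $x^*$ solves (1.1).*

**Remark 3.7.** This includes the schedule $\eta^{K_t}\le\rho/(D(t+1)^2)$ of [10, Theorem 3.8]. That theorem assumes the existence of a solution in place of our subdifferential condition. The two are equivalent when $h$ is finite-valued [9, Theorems 23.8 and 23.9].

In general the subdifferential condition is necessary, since by (4.3) and (4.4) below any common limit satisfies it. It fails for the solvable problem with $f_i(x)=x$ on $\mathbb R$, $B=(1,0)^\top$, and $h$ the indicator of the closed unit disc centered at $(0,1)$.

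## 4. Proofs.

Besides Banach's fixed point theorem, we use two textbook facts [1]. The map $P$ is firmly nonexpansive, and the gradient of the smooth convex function $f$ is cocoercive:

$$\|Pz-Pz'\|^2\le\langle Pz-Pz',\,z-z'\rangle,\qquad \|\nabla f(x)-\nabla f(x')\|^2\le L\langle\nabla f(x)-\nabla f(x'),\,x-x'\rangle.$$

Assumptions 3.1 and 3.2 are in force throughout, and we abbreviate $\sigma=\sigma_{\max}$. Since $0\preceq M\preceq(1-\lambda\sigma_{\min}^2)I$, we may write $\|b\|_M^2=\langle b,Mb\rangle$.

### 4.1. The centralized step.

**Lemma 4.1.** *In the norm $\|\cdot\|_\lambda$, the maps $\mathcal S$ and $\mathcal T$ are nonexpansive. Under the hypotheses of Theorem 3.3, $\mathcal T$ is $\delta$-Lipschitz. If $(x,v)$ is a fixed point of $\mathcal T$, then $x$ solves (1.1).*

*Proof.* Take two inputs of $\mathcal S$ with difference $(a,b)$. The outputs differ by $(a-\lambda B^\top u,\,u)$, where $\|u\|^2\le\langle u,Ba+Mb\rangle$ by firm nonexpansiveness. Using $\lambda BB^\top=I-M$,

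$$
\begin{aligned}
\|a-\lambda B^\top u\|^2+\lambda\|u\|^2
&=\|a\|^2+\lambda\big(2\|u\|^2-2\langle u,Ba\rangle-\|u\|_M^2\big)\\
&\le\|a\|^2+\lambda\big(2\langle u,Mb\rangle-\|u\|_M^2\big)\\
&=\|a\|^2+\lambda\|b\|_M^2-\lambda\|u-b\|_M^2.
\end{aligned}\tag{4.1}
$$

So $\mathcal S$ is nonexpansive. For $\mathcal T$, we have $a=x-x'-\gamma(\nabla f(x)-\nabla f(x'))$, and cocoercivity gives

$$\|a\|^2\le\|x-x'\|^2-\gamma(2-\gamma L)\langle\nabla f(x)-\nabla f(x'),\,x-x'\rangle. \tag{4.2}$$

So $\mathcal T$ is nonexpansive. Under the hypotheses of Theorem 3.3, moreover, $\|a\|^2\le\delta^2\|x-x'\|^2$ and $\|b\|_M^2\le\delta^2\|b\|^2$, so $\mathcal T$ is $\delta$-Lipschitz.

Finally, $\mathcal T(x,v)=(x,v)$ means that $\gamma\nabla f(x)+\lambda B^\top v=0$ and $v=P(Bx+v)$. Equivalently,

$$\nabla f(x)+B^\top(\lambda v/\gamma)=0,\qquad \lambda v/\gamma\in\partial h(Bx). \tag{4.3}$$

These conditions imply that $x$ solves (1.1). ∎

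### 4.2. One step on the network.

Write $\bar w_t=(\bar x_t,\bar v_t)$.

**Lemma 4.2.** *Every iteration satisfies*

$$\|\bar w_{t+1}-\mathcal T\bar w_t\|_\lambda\le\tfrac12C_1d_t. \tag{4.4}$$

*If $w^*=(x^*,v^*)$ is a fixed point of $\mathcal T$ and $e_t=\|\bar w_t-w^*\|_\lambda$, then also*

$$d_{t+1}\le D\eta^K(e_t+C_1d_t). \tag{4.5}$$

*Proof.* Since $\mathcal A$ preserves means, $\bar g_t=\frac1n\sum_i\nabla f_i(x_{i,t})$ for all $t$. For the same reason $\bar w_{t+1}=(\bar y_t-\lambda B^\top\bar u_t,\ \bar u_t)$, that is,

$$\bar w_{t+1}=\frac1n\sum_i\mathcal S(y_{i,t},v_{i,t}).$$

On the other hand, $\mathcal T\bar w_t=\mathcal S(\hat y,\bar v_t)$ with $\hat y=\bar x_t-\gamma\nabla f(\bar x_t)$. We have $s(Y_t)\le(1+\gamma)d_t$ and

$$\|\bar y_t-\hat y\|\le\frac\gamma n\sum_i\|\nabla f_i(x_{i,t})-\nabla f_i(\bar x_t)\|\le\gamma Ld_t.$$

By Jensen's inequality, the nonexpansiveness of $\mathcal S$, and (1.2),

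$$\|\bar w_{t+1}-\mathcal T\bar w_t\|_\lambda^2\le\|\bar y_t-\hat y\|^2+s(Y_t)^2+\lambda s(V_t)^2\le(\gamma L+1+\gamma+\sqrt\lambda)^2d_t^2.$$

This proves (4.4), because $\gamma L+1+\gamma+\sqrt\lambda\le3+2/L+1/\sigma\le C_1/2$.

For (4.5), put $\theta=\eta^K\le1$ and $R=e_t+C_1d_t$. As $P$ and $M$ are nonexpansive and $\lambda\sigma^2\le1$,

$$
\begin{aligned}
s(V_{t+1})&\le\theta\,s(U_t)\le\theta\big(\sigma s(Y_t)+s(V_t)\big)\le\theta(1+\sigma+\gamma\sigma)\,d_t,\\
s(X_{t+1})&\le\theta\big(s(Y_t)+\lambda\sigma s(U_t)\big)\le\theta(2+2\gamma+\lambda\sigma)\,d_t.
\end{aligned}
$$

The second line gives $s(X_{t+1})\le C_1d_t$. Also $e_{t+1}\le e_t+\frac12C_1d_t$, by (4.4) and the nonexpansiveness of $\mathcal T$. Comparing $X_{t+1}$ and $X_t$ with $\mathbf 1x^{*\top}$ through (1.2), we get

$$\tfrac1{\sqrt n}\|X_{t+1}-X_t\|\le e_{t+1}+s(X_{t+1})+e_t+d_t\le2R.$$

Hence

$$s(G_{t+1})\le\theta\Big(d_t+\tfrac L{\sqrt n}\|X_{t+1}-X_t\|\Big)\le\theta(1+2L)R.$$

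Each of $1+\sigma+\gamma\sigma$, $\ 2+2\gamma+\lambda\sigma$, and $1+2L$ is at most $D$, and $d_t\le R$. This proves (4.5). ∎

### 4.3. Proof of Theorem 3.3.

Since $0\le\delta<1$, Lemma 4.1 and Banach's theorem give a unique fixed point $w^*$. Its first component solves (1.1), and the solution is unique by strong convexity. Put

$$\Phi_t=e_t^2+C_2^2d_t^2,\qquad\omega=1-\delta^2.$$

Then $\Phi_0=C_0^2$, and the definition of $C_2$ gives $2C_1^2\le\omega C_2^2\le6C_1^2$. Condition (3.1) says that $D\eta^K\le\rho$. By Lemmas 4.1 and 4.2 and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
e_{t+1}^2&\le\big(\delta e_t+\tfrac12C_1d_t\big)^2\le\Big(\delta^2+\frac{C_1^2}{4C_2^2}\Big)\Phi_t\le\Big(\delta^2+\frac\omega8\Big)\Phi_t,\\
d_{t+1}^2&\le\rho^2(e_t+C_1d_t)^2\le\rho^2\Big(1+\frac{C_1^2}{C_2^2}\Big)\Phi_t\le\frac32\rho^2\Phi_t.
\end{aligned}\tag{4.6}
$$

Because $\frac32\rho^2C_2^2\le9\rho^2C_1^2/\omega\le\frac9{25}\omega\le\frac38\omega$, the two lines combine to give

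$$\Phi_{t+1}\le\Big(\delta^2+\frac\omega2\Big)\Phi_t=r\,\Phi_t,\qquad r=\frac{1+\delta^2}2.$$

Thus $\Phi_t\le r^tC_0^2$, which contains (3.2). Since $r\ge\frac12$, the second line of (4.6) gives $d_t^2\le\frac32\rho^2r^{t-1}C_0^2\le3\rho^2r^tC_0^2$ for $t\ge1$. This implies (3.3).

For the stated step sizes, $\omega=1/\kappa$. By (1.2) and $C_2\ge1$,

$$\|X_T-\mathbf 1x^{*\top}\|^2\le n\Phi_T\le nC_0^2\exp\big(-T/(2\kappa)\big),$$

so $T=\lceil2\kappa\log(1/\epsilon)\rceil$ iterations suffice. Taking $\rho=1/(5\kappa C_1)$ and using $\log(1/\eta)\ge1-\eta$, we get $K\le1+\log(5\kappa C_1D)/(1-\eta)$. The number of rounds is $Q=3KT$. ∎

### 4.4. Proof of Theorem 3.6.

We use the standard quasi-Fejér argument [3]. By (4.3), $\mathcal T$ has a fixed point $w^*$. Lemmas 4.1 and 4.2 show that $e_{t+1}\le e_t+\frac12C_1d_t$ and that $R_t=e_t+C_1d_t$ satisfies

$$R_{t+1}\le(1+C_1D\eta^{K_t})R_t.$$

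So $R_t$ is bounded, and $\sum_td_t<\infty$ by (4.5). It follows that $e_t$ converges, for every choice of the fixed point $w^*$.

Let $w=(x,v)$ be a cluster point of the bounded sequence $\bar w_t$. By (4.4), $\mathcal Tw=(x^+,v^+)$ and $\mathcal T^2w$ are cluster points too. All three are therefore at the same distance from $w^*$. Now (4.1) and (4.2) give

$$
\begin{aligned}
\|\mathcal Tw-w^*\|_\lambda^2\le{}&\|w-w^*\|_\lambda^2-\gamma(2/L-\gamma)\|\nabla f(x)-\nabla f(x^*)\|^2\\
&-\lambda^2\|B^\top(v-v^*)\|^2-\lambda\|v^+-v\|_M^2.
\end{aligned}
$$

Hence $\nabla f(x)=\nabla f(x^*)$, $B^\top v=B^\top v^*$, and $M(v^+-v)=0$. The same inequality with $\mathcal Tw$ in place of $w$ gives $B^\top v^+=B^\top v^*$. Since $M+\lambda BB^\top=I$, we conclude that $v^+=v$, and then

$$x^+=x-\gamma\nabla f(x^*)-\lambda B^\top v^*=x.$$

Thus $w$ is a fixed point, and choosing $w^*=w$ forces $e_t\to0$. Together with $d_t\to0$ and $\|\bar g_t-\nabla f(\bar x_t)\|\le Ld_t$, this proves the theorem. ∎
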